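# What Collaborating Networks Learn When the Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive intervals are almost always computed from a misspecified model. Collaborating Networks (CN) train a conditional distribution function at thresholds drawn from its own inverse, so a wrong model chooses the points at which it is examined. We ask whether this scheme still has a well-defined answer, and whether that answer is calibrated. We assume only that the conditional distribution functions are continuous.

The fixed point is unique in every convex model exactly when the percentile density $p$ makes $p(q)/(1-q)$ nondecreasing and $p(q)/q$ nonincreasing. The uniform density qualifies, but the suggested alternative Beta(1/2, 1/2) does not. With Beta(2, 2), the mean squared conditional coverage error of the fixed point, averaged over all levels, is at most 4 times the best in the model. For arbitrary models and squared loss, the worst-case factor is exactly $6\sqrt3$. By contrast, no single loss function guarantees any constant factor, even for one-parameter convex models.

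## 1. Introduction

A predicted $q$-quantile is useful for an individual decision if the outcome falls below it with probability close to $q$, given that individual's features. When no member of the model achieves this, we would like the member that comes closest. The squared conditional coverage error is not a sample average, however, so practitioners minimize a surrogate such as the negative log-likelihood or the pinball loss.

Zhou, Li, Wu, and Carlson (2021) proposed a different route. A network $g$ learns the conditional cumulative distribution function (CDF) by classifying whether the outcome lies below a threshold. A second network $f$ inverts $g$ and supplies the thresholds. They showed that the truth is a fixed point, and that $g$ is consistent when the threshold distribution is held fixed and the model can represent the truth.

Under misspecification the feedback between the networks matters. Since $f$ searches only where $g$ places mass, the pair might settle on a poor solution that it never tests, or on different solutions from different initializations.

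In this manuscript we determine exactly which percentile distributions exclude multiple solutions in convex models. We then show that the networks cannot hide more than a constant factor of conditional calibration error. Finally, we show that minimizing one loss, however it is designed, gives no such guarantee. The feedback therefore supplies a property that ordinary risk minimization lacks.

## 2. Related Work

Distribution-free conditional coverage cannot be certified in finite samples (Barber et al., 2021), and recent work instead bounds its average error at one level. Kiyani et al. (2024) relate it to the excess pinball risk under a Lipschitz condition. Chen and Li (2026) reweight the pinball loss by an estimated density, assuming smooth quantiles and two-sided density bounds. Min et al. (2026) also use density bounds, and measure misspecification by pinball risk. The closest oracle inequality is that of Bao et al. (2026). It contains an additional term measuring how well an adversary class approximates the unknown coverage functions.

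For total variation and Hellinger distance, estimators built from pairwise tests attain constant factors under misspecification (Yatracos, 1985; Baraud et al., 2017; Bousquet et al., 2019). Those guarantees are relative to the error in the density, which can be large for a well-calibrated model.

Training on a distribution chosen by the model is a form of performative prediction. There, uniqueness is usually derived from weak feedback (Perdomo et al., 2020), while online learning yields stable mixtures without that assumption (Farina and Perdomo, 2026). Our conclusions resemble those of Tsitsiklis and Van Roy (1997) for on-policy temporal-difference learning.

Several ingredients are known. The symmetry of the Cramér–von Mises distance is classical (see Lehmann, 1951). Our condition on $p$ is the convexity condition of Buja et al. (2005) and Reid and Williamson (2010), applied to an auxiliary loss. Passing from one inequality to bounds for both equilibria and no-regret learning follows Roughgarden (2015). Using a martingale to rule out a convex function with prescribed curvature is in the spirit of Pisier (1975).

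Unlike the coverage bounds above, ours average over all levels and compare calibration error directly with the best calibration error. They need no density assumption and no adversary class. To our knowledge, the uniqueness criterion, the approximation factors, and the separation from single losses are new.

## 3. Preliminaries

### 3.1 Notation

A *conditional CDF* is a measurable function $g(z,x)$ that is a continuous CDF in $z$ for each $x$. The true conditional CDF of $Y$ given $X$ is $F$. A *model* $\mathcal G$ is a nonempty set of conditional CDFs, which need not contain $F$. Integrals against a conditional CDF include the expectation over $X$:

$$\int u\,dg=\mathbb E\int u(z,X)\,g(dz,X),\qquad \|u\|_g^2=\int u^2\,dg .$$

The percentile density $p$ is positive and continuously differentiable on $(0,1)$, with $\int p(q)\log\frac1{q(1-q)}\,dq<\infty$. Define

$$w(q)=\frac{p(q)}{q(1-q)},\qquad D(t,s)=\int_t^s(r-t)\,w(r)\,dr\in[0,\infty].$$

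We call $p$ **admissible** if $p(q)/(1-q)$ is nondecreasing and $p(q)/q$ is nonincreasing. Concave densities are admissible, and Beta$(\alpha,\beta)$ is admissible exactly when $1\le\alpha,\beta\le2$.

### 3.2 Fixed Points and Calibration Errors

With $q\sim p$ and $\ell$ the binary cross-entropy, the CN losses are

$$\text{g-loss}=\mathbb E\,\ell\big(1_{Y<f(q,X)},\,g(f(q,X),X)\big),\qquad \text{f-loss}=\mathbb E\big(q-g(f(q,X),X)\big)^2 .$$

The f-loss vanishes at $f=g^{-1}$. At these thresholds, a competitor $h$ has g-loss

$$L(h\mid g)=\int \ell(F,h)\,p(g)\,dg .$$

We call $g\in\mathcal G$ a **fixed point** if it minimizes $L(\cdot\mid g)$ over $\mathcal G$.

Zhou et al. motivate CN by the squared conditional coverage error, which they set aside because it gives no useful gradient. Averaged over features and levels, it is

$$R(f)=\mathbb E\int_0^1\big(\mathbb P(Y<f(q,X)\mid X)-q\big)^2dq .$$

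We write $R(g)$ for $R(g^{-1})=\|g-F\|_g^2$. We also use the calibration error matched to $p$,

$$\mathcal E_p(g)=\int D(F,g)\,dg .$$

For uniform $p$, $D$ is the Bernoulli Kullback–Leibler divergence and $\mathcal E_p(g)=L(g\mid g)-L(F\mid g)$. For Beta(2, 2), $\mathcal E_p=3R$. For every admissible $p$, $R\le\mathcal E_p$ (Appendix A.1).

## 4. Joint Function Learning under Misspecification

The derivative of $L(\cdot\mid g)$ at $g$ in the direction of $h$ is $-\Gamma(g,h)$, where

$$\Gamma(g,h)=\int(g-F)(g-h)\,w(g)\,dg .$$

In a convex model, $g$ is a fixed point exactly when $\Gamma(g,h)\le0$ for all $h\in\mathcal G$. The difficulty is that $dg$, $dh$ and $dF$ may be mutually singular, so they cannot be compared through density ratios. We compare them by applying the chain rule along the curve $z\mapsto(F,g,h)$.

### 4.1 Theoretical Results

We sketch the arguments here and give complete proofs in the appendices. We begin with uniqueness.

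**Theorem 1.** *The following are equivalent.*

1. *The density $p$ is admissible.*
2. *For every data distribution and all conditional CDFs $g,h$,*
$$\Gamma(g,h)+\Gamma(h,g)\ \ge\ \tfrac12\int\big[D(g,h)+D(h,g)\big]\,dF. \tag{1}$$
3. *For every data distribution and every convex model, any two fixed points satisfy $g(Y,X)=h(Y,X)$ almost surely.*

*For admissible $p$, a fixed point exists in every convex model that is compact in the norm $\mathbb E\sup_z|u(z,X)|$.*

*Sketch of Theorem 1.* The chain rule expresses the difference between the two sides of (1) through increments of $r\mapsto(r-F)w(r)$. This map is nondecreasing for all values of $F$ exactly when $p$ is admissible. Where it decreases, a symmetric problem with two feature values has two asymmetric fixed points. ∎

The g-loss is convex in $g$ for every $p$ when the thresholds are frozen, so any nonuniqueness comes from the feedback. Next we ask how good the fixed point is.

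**Theorem 2.** *Let $p$ be admissible, and let $g$ be a fixed point of a convex model. Then*
$$\mathcal E_p(g)\le35\inf_{h\in\mathcal G}\mathcal E_p(h).$$
*If $p$ is Beta(2, 2), then*
$$R(g)\le4\inf_{h\in\mathcal G}R(h).$$

*Sketch of Theorem 2.* The chain rule gives the three-point identity

$$\Gamma(g,h)+\mathcal E_p(h)=\int D(h,g)\,dF+\int D(F,g)\,dh. \tag{2}$$

A fixed point is therefore close, under the true distribution, to every well-calibrated competitor. A triangle inequality completes the argument. ∎

Training the last layer of a network with sigmoid output gives a model that is convex in the logits instead. Here we compare CN with the infeasible benchmark that Zhou et al. call T-g, whose thresholds come from the truth. For uniform $p$, the excess loss of T-g is $T(h)=\int D(F,h)\,dF$. Pinsker's inequality gives its minimizer the guarantee $R\le\frac12\inf T$. CN loses at most a factor of four in this guarantee.

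**Proposition 3.** *Let $p$ be uniform. Suppose the members of $\mathcal G$ take values in $(0,1)$, and their logits form a convex set in which any two elements differ by a bounded function. Then every fixed point satisfies $R(g)\le2\inf_{h\in\mathcal G}T(h)$.*

Without any convexity, cross-entropy admits no constant factor (Section 5.3). Squared loss does, for arbitrary architectures and imperfectly trained networks.

**Theorem 4.** *Let $p$ be uniform and $\ell(b,a)=(b-a)^2$. Let $f$ be strictly increasing in $q$, and let $g$ be any measurable $[0,1]$-valued function. Suppose that, at the thresholds $f$, the g-loss of $g$ exceeds that of a conditional CDF $h$ by at most $\varepsilon\ge0$. Then*
$$\sqrt{R(f)}\ \le\ \sqrt{6\sqrt3\,R(h)+\tfrac32\varepsilon}\ +\ 2.4\sqrt{\text{f-loss}} .$$
*In particular, every fixed point of every model satisfies*
$$R(g)\le6\sqrt3\,\inf_{h\in\mathcal G}R(h),$$
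*and the constant $6\sqrt3$ is attained.*

*Sketch of Theorem 4.* For any conditional CDFs $k$ and $h$, we prove

$$\|h-F\|_k^2\le\tfrac13R(k)+4\sqrt3\,R(h). \tag{3}$$

Thus thresholds drawn from $k$ can make a good competitor look bad only if $k$ itself is worse. ∎

Finally, we ask whether the second network could be replaced by a better loss. A *single loss* is a function $S(x,G,y)\in(-\infty,\infty]$ of the features, the predicted CDF $G$, and the outcome. We require only that it be measurable and bounded below in $y$ for each $x$ and $G$. Its risk is $\mathbb E\,S(X,g(\cdot,X),Y)$. Examples include the negative log-likelihood, the integrated pinball loss, the g-loss with any fixed $f$, and the g-loss differentiated through $f=g^{-1}$.

Let $\mathcal H_N$ be the set of CDFs of histograms on $N$ equal bins of $[0,1]$. An *$N$-bin problem* has $X\in\{1,2\}$ and $F(\cdot,x)\in\mathcal H_N$. Its model is a line segment of conditional CDFs with each $g(\cdot,x)\in\mathcal H_N$.

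**Theorem 5.** *Let $N=2^n$. Suppose that in every $N$-bin problem the risk of a single loss $S$ has a minimizer, and that every minimizer satisfies $R(g)\le C\min_{\mathcal G}R$. Then $C\ge n/32$. In particular, no single loss has a distribution-free constant factor.*

*Sketch of Theorem 5.* A constant factor forces the excess risk of $S$ to be comparable to $R$. Reveal a uniform outcome one binary digit at a time. Excess risks add along this sequence of forecasts. Each step has calibration error $1/12$, while the expected error between the first and last forecasts is at most $1/6$. ∎

On the same problems, CN with Beta(2, 2) has a fixed point and a factor of at most 4, whatever $N$ is.

### 4.2 Learning from Finite Samples

The same inequalities control stochastic training with one binary comparison per observation.

> **Algorithm 1.** Given independent observations $(x_i,y_i)$, repeat for $i=1,\dots,n$:
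> 1. Draw $q_i\sim\mathrm{Unif}(0,1)$. Set $z_i=g_{\theta_i}^{-1}(q_i,x_i)$ and $b_i=1_{y_i<z_i}$.
> 2. Update $\theta_i$ to $\theta_{i+1}$ with the threshold $z_i$ frozen.
>
> Output $\bar g=\frac1n\sum_i g_{\theta_i}$.

**Proposition 6.**

*(a) Let $p$ be admissible. Let the model be $g_\theta=g^0+\theta^\top\psi$, with $\theta$ in a compact convex subset of $\mathbb R^d$ of diameter $\Delta$. Take projected gradient steps of size $\Delta/(\sigma\sqrt n)$ on the weighted cross-entropy $p(q_i)\ell$, whose gradient is $\xi_i=(q_i-b_i)w(q_i)\psi(z_i,x_i)$. If $\mathbb E\|\xi_i\|^2\le\sigma^2$ for all $i$, the fixed point $g^*$ satisfies*
$$\mathbb E\|\bar g-g^*\|_F^2\le\Delta\sigma/\sqrt n .$$

*(b) Let $g_\theta=\sum_{j=1}^M\theta_jh_j$ be a mixture of conditional CDFs. Start from equal weights, and set $\theta_{i+1,j}\propto\theta_{i,j}\exp\{-\frac12(b_i-h_j(z_i,x_i))^2\}$. Then, for every data distribution with continuous $F$,*
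$$\mathbb E\,R(\bar g)\le6\sqrt3\,\min_jR(h_j)+\frac{3\log M}{n}.$$

## 5. Results on Synthetic Examples

All values in this section are exact. We write $U[a,b]$ for the CDF of a uniform distribution.

### 5.1 Effect of Learning $f$

Let $X$ be uniform on $\{1,2\}$, with $Y\sim U[0,\lambda]$ in group 1 and $Y\sim U[0,1]$ in group 2, where $0<\lambda<1$. Put $\delta(z)=z(1-z)$. For $\theta\in[0,1]$, define on the respective supports

$$g_\theta(z,1)=z/\lambda+\theta\,\delta(z/\lambda),\qquad g_\theta(z,2)=z+\sqrt\lambda\,(1-\theta)\,\delta(z).$$

Then $R(g_\theta)=[\theta^2+\lambda(1-\theta)^2]/60$. With fixed uniform thresholds on $[0,1]$ and squared loss, the excess risk is $\lambda[\theta^2+(1-\theta)^2]/60$. This criterion is equivalent to the integrated pinball loss. For CN with Beta(2, 2), $\Gamma(g_\theta,g_{\theta'})=(\theta-\theta')(\theta-\lambda(1-\theta))/10$.

| Method | Selected $\theta$ | $R/\min R$ |
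|---|---|---|
| Fixed $f$, or pinball loss | $1/2$ | $(1+\lambda)^2/(4\lambda)$ |
| CN | $\lambda/(1+\lambda)$ | $1$ |

Rescaling the loss would repair this particular example. Theorem 5 says that every repair of the loss fails on some other example.

### 5.2 Effect of the Percentile Distribution

Zhou et al. suggest Beta(1/2, 1/2) to emphasize the tails, which leaves the ideal solution unchanged. For this density, $qw(q)\propto q^{-1/2}(1-q)^{-3/2}$ decreases on $(0,1/4)$.

The construction of Appendix A.2 therefore applies with $I=[\beta/2,\beta]$ for any $\beta<1/4$. Take $F_0$ to vanish on $[0,\beta]$, to equal $U[0,1]$ beyond $2\beta$, and to be linear in between. The model then has two distinct fixed points, although all its members are uniformly within $\beta$ of the truth. Arbitrarily small misspecification suffices.

### 5.3 Sharpness of the Constants

For Theorem 4, take $F=\frac12U[0,1]+\frac12U[3,4]$, $g=U[1,2]$ and $c=1/\sqrt{12}$. Let $h=\min(F,\frac12-c)$ on $(-\infty,2]$, let $h=F$ on $[3,\infty)$, and interpolate linearly. Then

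$$R(g)=\tfrac1{12}=c^2=\|h-F\|_g^2,$$

so $g$ is a fixed point of $\{g,h\}$ under squared loss. By (5) below, $R(h)=\|h-F\|_F^2=c^3/3$. The ratio is $3/c=6\sqrt3$.

For Theorem 2, take Beta(2, 2), $F=U[2,3]$, $g=U[1,2]$ and $h=\frac23U[0,1]+\frac13U[3,4]$. Then $\Gamma(g,h)=0$, so $g$ is a fixed point of the segment joining $g$ and $h$. Here $R(g)=1/3$ and $R(h)=1/9$, so the constant 4 cannot be lowered below 3.

Lastly, take $F=\epsilon U[0,1]+(1-\epsilon)U[3,4]$, $g=U[1,2]$ and $h=U[3,4]$. Under cross-entropy $L(h\mid g)=\infty$, so $g$ is a fixed point of the nonconvex model $\{g,h\}$. Yet $R(g)\ge1/12$ and $R(h)\le\epsilon^2$.

## 6. Discussion and Conclusion

Learning $f$ was introduced as a way to search the outcome space efficiently. Under misspecification it also changes the target, to one whose conditional calibration is within a constant factor of the best available. No single loss has this property. The results support using an admissible percentile density, and using squared loss when the model is not convex.

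Several limits remain. The guarantees average over levels and do not give a constant factor at a prescribed level. The best constant for Beta(2, 2) is located only between 3 and 4, and we have not optimized the constant 35. In nonconvex models we do not claim that fixed points exist, are unique, or are found by gradient descent. We also do not analyze the batch-normalization constraint that Zhou et al. use for stabilization.

## Appendix A. Convex Models

### A.1 Basic Identities

**First-order condition.** Since $(s-t)(s-u)\ge-s(1-s)$ on $[0,1]^3$, the integrand of $\Gamma(g,h)$ is at least $-p(g)$. Thus $\Gamma(g,h)\in[-1,\infty]$ is well defined.

The map $\epsilon\mapsto\ell(F,g+\epsilon(h-g))$ is convex. For $\epsilon\le\frac12$ it is bounded by $\log\frac2{g(1-g)}$, which is integrable against $p(g)\,dg$. Monotone convergence of the difference quotients shows that $L(g+\epsilon(h-g)\mid g)$ has right derivative $-\Gamma(g,h)$ at zero. Hence, in a convex model, $g$ is a fixed point if and only if $\Gamma(g,h)\le0$ for all $h\in\mathcal G$.

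**Chain rule.** Let $\Psi(t,s,u)$ be $C^1$ on $[0,1]^3$ with $\Psi(0,0,0)=\Psi(1,1,1)$. For each $x$, the curve $(F,g,h)$ is continuous, has bounded variation, and joins these two points. Therefore

$$\int\Psi_t\,dF+\int\Psi_s\,dg+\int\Psi_u\,dh=0, \tag{4}$$

with derivatives evaluated at $(t,s,u)=(F,g,h)$. Taking $\Psi=(s-t)^3$ gives

$$R(g)=\|g-F\|_g^2=\|g-F\|_F^2. \tag{5}$$

**Admissibility.** Put
$$\kappa_t(r)=(r-t)w(r)=(1-t)\,rw(r)-t\,(1-r)w(r).$$
Admissibility says that $rw(r)$ is nondecreasing and $(1-r)w(r)$ is nonincreasing. Equivalently, $\kappa_t$ is nondecreasing for every $t\in[0,1]$.

It follows that $p(r)\le sw(s)(1-r)$ for $r\le s$, and $p(r)\le(1-s)w(s)r$ for $r\ge s$. Integrating over $r$ gives $1\le w(s)(1-s+s^2)/2$. Hence $w\ge2$, and

$$D(t,s)\ge(s-t)^2. \tag{6}$$

**Truncation.** For admissible $p$, the weight $\min(w,j)$ has the same two monotonicity properties and extends continuously to $[0,1]$. As $j\to\infty$, integrals of $D$ converge monotonically. The positive part of $\Gamma$ also converges monotonically, and its negative part is dominated by $p(g)$. We may therefore prove (1), (2) and (7) for weights that are continuous on $[0,1]$, and pass to the limit.

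**Three-point identity.** Take $\Psi=\int_t^s(r-t)(r-u)w(r)\,dr$. Its derivatives are

$$\Psi_s=(s-t)(s-u)w(s),\qquad\Psi_u=-D(t,s),\qquad\Psi_t=D(u,t)-D(u,s).$$

Applying (4) with $g=h$ gives

$$\mathcal E_p(h)=\int D(h,F)\,dF. \tag{7}$$

Applying (4) with general $g$ then gives (2). Finally, $\mathcal E_p(h)\le\int_0^1[D(0,q)+D(1,q)]\,dq=2$, so this term is always finite.

### A.2 Proof of Theorem 1

**1 implies 2.** Let $w$ be continuous on $[0,1]$, and take $\Psi=\frac12(s-u)\int_u^s\kappa_t(r)\,dr$. Subtract (4) from

$$\Gamma(g,h)+\Gamma(h,g)=\int(g-h)\kappa_F(g)\,dg-\int(g-h)\kappa_F(h)\,dh.$$

Using $(s-u)\int_u^sw=D(s,u)+D(u,s)$, we obtain

$$\begin{aligned}2[\Gamma(g,h)+\Gamma(h,g)]={}&\int[D(g,h)+D(h,g)]\,dF\\&+\int\Big(\int_h^g[\kappa_F(g)-\kappa_F(r)]\,dr\Big)dg\\&+\int\Big(\int_h^g[\kappa_F(r)-\kappa_F(h)]\,dr\Big)dh .\end{aligned} \tag{8}$$

When $\kappa_F$ is nondecreasing, both inner integrals are nonnegative, whichever of $g,h$ is larger. This proves (1).

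**2 implies 3.** For two fixed points, the left side of (1) is at most zero. Hence $g=h$ almost everywhere with respect to $dF$.

**3 implies 1.** Suppose $p$ is not admissible. Reflecting $y\mapsto-y$ and $q\mapsto1-q$ exchanges the two conditions. We may thus assume that $rw(r)$ strictly decreases on an interval $I=[\alpha,\beta]\subset(0,1)$.

First work without features. Let $g=U[0,1]$. Let $h\ne g$ be a CDF with positive density on $[0,1]$ that equals $g$ outside $I$. Where they differ, both take values in $I$. So (8) applies, after changing $w$ outside $I$ to make it continuous on $[0,1]$.

Let the truth be a continuous CDF $F_0$ on $[0,1]$ that vanishes on $[0,\beta]$. The first term on the right of (8) is then zero, and the other two are strictly negative. Since $\Gamma$ is finite here and affine in the truth,
$$\gamma:=\Gamma(g,h)+\Gamma(h,g)<0$$
also holds for $F=(1-\epsilon)F_0+\epsilon g$ with small $\epsilon>0$.

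Now let $X$ be uniform on $\{1,2\}$ and independent of $Y\sim F$. Let $g^0$ predict $g$ in group 1 and $h$ in group 2, and let $g^1$ do the reverse. On the segment $g^\theta=(1-\theta)g^0+\theta g^1$,

$$\Gamma(g^0,g^\theta)=\theta\gamma/2\le0,\qquad\Gamma(g^1,g^\theta)=(1-\theta)\gamma/2\le0.$$

Both endpoints are fixed points. They differ with positive probability because $dF\ge\epsilon\,dg$.

**Existence.** We use the lemma of Fan (1961). Let $\mathcal G$ be a compact convex set in a Hausdorff topological vector space, and let $C_h\subset\mathcal G$ be closed sets indexed by $h\in\mathcal G$. If $\operatorname{conv}\{h_1,\dots,h_m\}\subset\bigcup_jC_{h_j}$ for every finite family, then $\bigcap_hC_h\ne\emptyset$.

Take $C_h=\{g\in\mathcal G:\Gamma(g,h)\le0\}$. The function $D$ is lower semicontinuous, being an increasing limit of continuous functions. A norm-convergent sequence has a subsequence that converges uniformly in $z$ for almost every $x$. So (2) and Fatou's lemma show that $C_h$ is closed.

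If $g=\sum_j\theta_jh_j$ with positive weights summing to one, then $\sum_j\theta_j\Gamma(g,h_j)=\Gamma(g,g)=0$. Hence $g$ lies in some $C_{h_j}$. The lemma applies, and any point of the intersection is a fixed point. ∎

### A.3 Proof of Theorem 2

Fix $h\in\mathcal G$. By (2) and (7),

$$\int D(h,g)\,dF\le\mathcal E_p(h)=\int D(h,F)\,dF. \tag{9}$$

For Beta(2, 2), this reads $\|g-h\|_F\le\|h-F\|_F$. The triangle inequality and (5) give $R(g)\le4R(h)$.

For general admissible $p$, we use the metric $\rho(s,t)=|\int_t^s\sqrt{w}\,|$.

**Step 1: the fixed point is close to the truth in $\rho$.** For $s>t$, write $\sqrt{w(r)}=\sqrt{\kappa_t(r)}\,(r-t)^{-1/2}$. The two factors are oppositely monotone. Chebyshev's integral inequality and Cauchy–Schwarz give

$$\rho(s,t)\le\frac{2}{\sqrt{s-t}}\int_t^s\sqrt{\kappa_t}\le2\sqrt{D(t,s)}.$$

The case $s<t$ follows by reflection. With (9), this yields

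$$\|\rho(g,F)\|_F\le\|\rho(g,h)\|_F+\|\rho(h,F)\|_F\le4\sqrt{\mathcal E_p(h)}. \tag{10}$$

**Step 2: a symmetric formula for $\mathcal E_p$.** Put $m=(s+t)/2$, $v=(s-t)/2$ and

$$J(s,t)=\int_{-|v|}^{|v|}(|v|-|y|)\,w(m+y)\,dy.$$

For a truncated weight, $J=D(t,s)-2D(m,s)$. The function

$$\Psi=\tfrac12\int_t^s(r-t)^2w(r)\,dr-2\int_m^s(r-m)^2w(r)\,dr$$

has $\Psi_s=D(t,s)-J$ and $\Psi_t=-J$. By (4) and monotone convergence,

$$\mathcal E_p(g)=\int J(g,F)\,d(g+F). \tag{11}$$

**Step 3: pointwise bounds.** For $|y|<|v|\le\min(m,1-m)$, admissibility gives

$$\frac{|v|}{|v|+|y|}\le\frac{w(m+y)}{w(m)}\le\frac{|v|}{|v|-|y|}.$$

Integrating over $y$,

$$J\le2v^2w(m),\qquad\rho\ge4(\sqrt2-1)\,|v|\sqrt{w(m)}. \tag{12}$$

**Step 4: change of measure.** Fix $x$. Along the curve $(t,s)=(F,g)$, $v$ is a 1-Lipschitz function of $m\in[0,1]$, and $dF=(1-v')\,dm$.

Admissibility gives $|w'(m)|\le w(m)/\min(m,1-m)$, so $|vw'|\le w$. It also shows that $|v|w$ is bounded, so $v^3w$ vanishes at both endpoints. Integration by parts gives

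$$\Big|\int v^2v'w\,dm\Big|=\tfrac13\Big|\int v^3w'\,dm\Big|\le\tfrac13\int v^2w\,dm.$$

Thus $\int v^2w\,dm\le\frac32\int v^2w\,dF$. Averaging over $X$ and using (10)–(12),

$$\mathcal E_p(g)\le4\int v^2w\,dm\le6\int v^2w\,dF\le\frac{6\,\|\rho(g,F)\|_F^2}{16(\sqrt2-1)^2}\le(18+12\sqrt2)\,\mathcal E_p(h).$$

The last constant is less than 35. ∎

### A.4 Proof of Proposition 3

For uniform $p$, $\int_h^gw=\operatorname{logit}g-\operatorname{logit}h$, which is bounded by assumption. Differentiating the g-loss along the segment of logits shows that a fixed point satisfies
$$\int(g-F)\Big(\int_h^gw\Big)dg\le0.$$

For a truncated weight, take $\Psi=\int_t^s(r-t)\big(\int_u^rw\big)dr$. Then

$$\Psi_s=(s-t)\int_u^sw,\qquad\Psi_u=-\tfrac12(s-t)^2w(u)\le0,\qquad\Psi_t=D(t,u)-D(s,u).$$

Apply (4), drop the $\Psi_u$ term, and remove the truncation by monotone and dominated convergence. This gives

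$$\int D(g,h)\,dF\le T(h)+\int(g-F)\Big(\int_h^gw\Big)dg\le T(h).$$

By Pinsker's inequality, $\|g-h\|_F$ and $\|h-F\|_F$ are each at most $\sqrt{T(h)/2}$. By (5), $R(g)\le2T(h)$. ∎

## Appendix B. Arbitrary Models and Finite Samples

### B.1 Proof of Theorem 4

We first prove (3). Define

$$W(a,b)=\int_{-\sqrt3\,b}^{a}\big(b^2-r^2/3\big)_+\,dr .$$

For $b\ne0$, let $c$ be $a/b$ clipped to $[-\sqrt3,\sqrt3]$. Then

$$W_a=b^2(1-c^2/3),\qquad W_b=2b^2(c+\sqrt3)\ge0.$$

Since $W=O(|b|^3)$ and both derivatives are $O(b^2)$, $W$ is $C^1$ on the plane. The sum $W_a+W_b$ is increasing in $c$ on $[-\sqrt3,\sqrt3]$, so it is at most $4\sqrt3\,b^2$.

Apply (4) to $\Psi=W(s-t,u-t)$ along $(F,k,h)$. With $a=k-F$ and $b=h-F$,

$$\int(b^2-a^2/3)\,dk\le\int W_a\,dk+\int W_b\,dh=\int(W_a+W_b)\,dF\le4\sqrt3\,\|h-F\|_F^2.$$

By (5), this is (3).

Now let $k$ be the conditional CDF of $f(q,X)$. Since $f$ is strictly increasing, $k$ is continuous and $k(f(q,x),x)=q$. Hence $R(f)=R(k)$ and $\text{f-loss}=\|k-g\|_k^2$. The hypothesis on the g-loss reads $\|g-F\|_k^2\le\|h-F\|_k^2+\varepsilon$.

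Put $A=\sqrt{R(f)}$, $e=\sqrt{\text{f-loss}}$ and $B=(6\sqrt3R(h)+\frac32\varepsilon)^{1/2}$. The triangle inequality and (3) give

$$A\le e+\sqrt{(A^2+2B^2)/3}.$$

The square root equals $B$ at $A=B$ and is $1/\sqrt3$-Lipschitz in $A$. So either $A\le B$ or $A-B\le e/(1-1/\sqrt3)\le2.4\,e$.

At a fixed point, $e=\varepsilon=0$ for every $h\in\mathcal G$. The first example of Section 5.3 attains the constant. ∎

### B.2 Proof of Proposition 6

Write $g_i=g_{\theta_i}$.

(a) The model is compact and convex, so a fixed point $g^*=g_{\theta^*}$ exists. As in Zinkevich (2003), a projected step of size $\eta$ satisfies

$$\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-2\eta\,\xi_i^\top(\theta_i-\theta^*)+\eta^2\|\xi_i\|^2.$$

Given the past, $\xi_i^\top(\theta_i-\theta^*)$ has mean $\Gamma(g_i,g^*)$. Summing gives $\frac1n\sum_i\mathbb E\,\Gamma(g_i,g^*)\le\Delta\sigma/\sqrt n$.

Since $\Gamma(g^*,g_i)\le0$, inequalities (1) and (6) give $\Gamma(g_i,g^*)\ge\|g_i-g^*\|_F^2$. Jensen's inequality completes the proof.

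(b) Squared loss on $[0,1]$ is $\frac12$-exp-concave. The exponentially weighted average therefore has regret at most $2\log M$ against each expert on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Taking expectations,

$$\sum_i\mathbb E\big[R(g_i)-\|h_j-F\|_{g_i}^2\big]\le2\log M.$$

By (3), $\frac23\sum_i\mathbb E\,R(g_i)\le4\sqrt3\,nR(h_j)+2\log M$. By (5), $R$ is convex, and the claim follows. ∎

## Appendix C. Proof of Theorem 5

For $F,G\in\mathcal H_N$, write
$$S_x(G,F)=\int S(x,G,y)\,dF(y),\qquad r(G,F)=\int(G-F)^2\,dF.$$
The first quantity is affine in $F$. By (5), $r$ is symmetric. It is positive for $G\ne F$, because it equals $4\int v^2\,dm$ in the coordinates of Appendix A.3.

**Step 1: the loss is strictly proper.** Let $X=x$ be constant, let $F$ be the truth, and let the model be the segment from $F$ to $G\ne F$. Since $\min R=0$, the only minimizer is $F$. Hence $S_x(F,F)$ is finite, and

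$$d_x(G,F):=S_x(G,F)-S_x(F,F)\in(0,\infty].$$

We also need a standard monotonicity property (Nau, 1985). If $H=(1-\lambda)F+\lambda G$ with $0<\lambda<1$, then

$$(1-\lambda)S_x(H,F)+\lambda S_x(G,G)\le S_x(H,H)\le S_x(G,H)=(1-\lambda)S_x(G,F)+\lambda S_x(G,G).$$

Thus $d_x(H,F)$ is finite and at most $d_x(G,F)$.

**Step 2: the excess risk is comparable to $r$.** Over pairs $G\ne F$ in $\mathcal H_N$, define

$$k_x=\inf\frac{d_x(G,F)}{r(G,F)},\qquad K_x=\sup\frac{d_x(\frac{F+G}2,F)}{r(\frac{F+G}2,F)}.$$

By Step 1, $k_x<\infty$ and $K_x>0$. We claim that

$$K_2\le16Ck_1,\qquad K_1\le16Ck_2. \tag{13}$$

Choose pairs $G_x\ne F_x$ for $x=1,2$, and put $r_x=r(G_x,F_x)$. Choose probabilities $\pi_x=\mathbb P(X=x)$ with $\pi_1r_1=4C\pi_2r_2$. Let the truth be $(F_1,F_2)$, and consider the segment

$$g_\theta=\big(F_1+\theta(G_1-F_1),\ F_2+(1-\theta)(G_2-F_2)\big),\qquad\theta\in[0,1].$$

Then $R(g_\theta)=\pi_1r_1\theta^2+\pi_2r_2(1-\theta)^2$. A risk minimizer satisfies $\pi_1r_1\theta^2\le CR(g_0)=C\pi_2r_2$, so $\theta\le\frac12$. Its risk is at most that of $g_1$. By the monotonicity in Step 1,

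$$\pi_2\,d_2\big(\tfrac{F_2+G_2}2,F_2\big)\le\pi_1\,d_1(G_1,F_1).$$

Dividing by $\pi_2r_2/4$ gives the first inequality in (13), and the second follows by symmetry. In particular, $k_1,k_2,K_1,K_2$ are all finite and positive.

**Step 3: an upper bound from the uniform forecast.** Fix $x$ and drop it from the notation. Let $U=U[0,1]$, and let $B$ be uniform on one bin. The CDFs $F_t=U+t(B-U)$ lie in $\mathcal H_N$ for $-1/N\le t\le1$. Since $\int(B-U)^2\,d(B-U)=0$,
$$r(F_t,F_{t'})=(t-t')^2r_0,\qquad r_0=r(U,B).$$

Put $\phi(t)=d(U,F_t)\ge0$, so that $\phi(0)=0$. This function is finite, because $S(U,U)$ is finite and $U$ charges every bin. Since $F_t$ is the midpoint of $F_{t-\tau}$ and $F_{t+\tau}$,

$$\phi(t+\tau)+\phi(t-\tau)-2\phi(t)=d(F_t,F_{t+\tau})+d(F_t,F_{t-\tau})\le2K\tau^2r_0.$$

Take $\tau=1/m$ for an integer $m\ge N$. Using $\phi(-\tau)\ge0$ to start the induction, we get
$$\phi(j\tau)-\phi((j-1)\tau)\le2jK\tau^2r_0,\qquad j=1,\dots,m.$$
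Summing over $j$ and letting $m\to\infty$ gives

$$d(U,B)\le K\,r(U,B). \tag{14}$$

**Step 4: revealing binary digits.** Let $Y$ be uniform on $[0,1]$. Let $H_j$ be the uniform CDF on the dyadic interval of length $2^{-j}$ that contains $Y$. Then $H_0=U$, the CDF $H_n$ is uniform on one bin, and $\mathbb E[H_{j+1}\mid H_j]=H_j$. Hence
$$\mathbb E\,d(H_j,H_{j+1})=\mathbb E\,S(H_j,H_j)-\mathbb E\,S(H_{j+1},H_{j+1}),$$
and the sum telescopes:

$$\sum_{j=0}^{n-1}\mathbb E\,d(H_j,H_{j+1})=\mathbb E\,d(U,H_n).$$

Each step has $r(H_j,H_{j+1})=\int_0^1(t/2)^2dt=1/12$, so the left side is at least $nk/12$. On the other hand,

$$\mathbb E\,r(U,H_n)=\int_0^1\operatorname{Var}H_n(z)\,dz\le\int_0^1z(1-z)\,dz=\tfrac16.$$

By (14), the right side is at most $K/6$. Therefore $K_x\ge nk_x/2$ for both values of $x$. With (13),

$$(n/2)^2k_1k_2\le K_1K_2\le(16C)^2k_1k_2,$$

which gives $C\ge n/32$. ∎

## References

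- Bao, Y., Zhang, C., Wang, Z., Ren, H., and Zou, C. (2026). Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374.
- Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207.
- Barber, R. F., Candès, E., Ramdas, A., and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*, 10.
- Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.
- Buja, A., Stuetzle, W., and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Technical report.
- Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Chen, Q., and Li, B. (2026). Colorful pinball: density-weighted quantile regression for conditional guarantee of conformal prediction. *ICML*; arXiv:2512.24139.
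- Fan, K. (1961). A generalization of Tychonoff's fixed point theorem. *Mathematische Annalen*, 142.
- Farina, G., and Perdomo, J. C. (2026). The stability of online algorithms in performative prediction. arXiv:2602.24207.
- Kiyani, S., Pappas, G., and Hassani, H. (2024). Conformal prediction with learned features. *ICML*.
- Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics*, 22.
- Min, Y., Peng, L., and Zou, C. (2026). A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602.
- Nau, R. F. (1985). Should scoring rules be "effective"? *Management Science*, 31.
- Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.
- Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20.
- Reid, M. D., and Williamson, R. C. (2010). Composite binary losses. *JMLR*, 11.
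- Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62.
- Tsitsiklis, J. N., and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.
- Zhou, T., Li, Y., Wu, Y., and Carlson, D. (2021). Estimating uncertainty intervals from collaborating networks. *JMLR*, 22; arXiv:2002.05212.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
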